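# HOW MANY LIKELIHOOD EVALUATIONS DOES IT TAKE TO TRACK A DIFFUSING POINT IN PLANAR CLUTTER?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point object moves on the planar lattice from a known position and is observed through images with conditionally independent pixels. A tracker may read only $K$ pixels of each frame, which is what $K$ likelihood evaluations of a particle filter amount to. For Markov motions with bounded jumps and diffusive Gaussian tails, and for any two distinct, equivalent pixel laws, a multiscale local search with fixed $K$ is shown to keep track forever. It approximates the optimal filter of the full images uniformly in time, with mean $L^1$ error $\delta$, for $K=O(\log^2(1/\delta))$. For the simple random walk and pixel laws from an exponential family with small chi-square divergence $\chi^2$, the least $K$ with which any algorithm can keep track lies between $c\chi^2e^{\pi/\chi^2}$ and $Ce^{\pi/\chi^2}$. Below the lower value, the error of every adaptive tracker grows at least like $\sqrt t$.

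**Keywords:** Particle filter, Local search, Visual tracking, Adaptive sensing, Directed polymer

## 1. INTRODUCTION

A real-time visual tracker can afford only a limited number of likelihood evaluations per frame. Torma and Szepesvári (2001) proposed to spend part of this allowance on local search. Their algorithm, LS-N-IPS, tracked a hand in clutter with far fewer particles than the basic particle filter N-IPS. Its speed did not depend on the size of the image, and it recovered whenever it lost the object.

Their stability theorem does not explain these observations. Like that of Del Moral (1998), it assumes that the transition density is bounded below, so that a lost particle can land on the object in one step. An object with bounded speed has to be searched for, while it moves away and the clutter produces false sightings. Two questions therefore remain. Can a fixed number of evaluations per frame suffice forever? If so, how many are needed?

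We study these questions for a point object in independent planar clutter, and prove three results.

1. For every diffusive Markov motion in the sense of (1) below, and however faint the object, a fixed budget suffices. A local search with adaptive search length approximates, uniformly in time, the optimal filter that sees every pixel.
2. For the simple random walk with pixel divergence $\chi^2\le1$, no algorithm with budget below $c\chi^2e^{\pi/\chi^2}$ keeps track. Such an algorithm cannot even decide with certainty, in infinite time, whether there is an object. The bound allows unlimited computation and any adaptive choice of pixels.
3. For the same walk, with pixel laws from an exponential family, local search attains this bound up to a factor $O(\chi^{-2})$.

Section 2 describes the model and the algorithm. Sections 3, 4 and 5 prove the three results in turn. Earlier work is discussed in Section 6, and Section 7 lists what is left open.

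## 2. THE MULTISCALE LOCAL SEARCH ALGORITHM

Let $|\cdot|$ be the maximum norm on $\mathbb Z^2$ and let $B(x,r)=\{y\in\mathbb Z^2:|y-x|\le r\}$. The object is a Markov chain $X_t$ on $\mathbb Z^2$ with transition probabilities $p(x,y)$ and $X_0=0$. We call it *diffusive* if, for some $a\ge1$, its jumps have length at most $a$ and

$$P_x\Big(\max_{t\le n}|X_t-x|\ge r\Big)\le a\,e^{-r^2/(an)}\qquad\text{for all }x,\ n\ge1,\ r>0. \tag{1}$$

Examples are martingale chains with bounded jumps, and the simple random walk reflected at the walls of a rectangle, with $a$ independent of its size.

Given the path, the pixels $Y_t(x)$, $t\ge1$, $x\in\mathbb Z^2$, are independent. The law of $Y_t(x)$ is $G_1$ if $x=X_t$ and $G_0$ otherwise. Throughout, $G_0$ and $G_1$ are distinct and mutually absolutely continuous. Put

$$L_t(x)=\frac{dG_1}{dG_0}(Y_t(x)),\qquad \chi^2=\operatorname{Var}_{G_0}\Big(\frac{dG_1}{dG_0}\Big).$$

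The likelihood of the state $x$ in frame $t$ is proportional to $L_t(x)$, so one likelihood evaluation reads one pixel. The optimal filter $\pi_t$ is the law of $X_t$ given the complete frames $Y_1,\dots,Y_t$. Without a subscript, $\pi$ is the usual constant.

A *tracker with budget* $K\in\{1,2,\dots\}$ reads at most $K$ pixels of frame $t$ and then reports an estimate $\xi_t\in\mathbb Z^2$. Each pixel may be chosen using all values read so far, including those in the same frame, and an independent random seed. Unread pixels of past frames are lost. The tracker *keeps track* if the errors $|\xi_t-X_t|$, $t\ge0$, form a tight family. Let $K_*$ be the least budget with which this is possible.

Write $P_\mu$ for the model started from $X_0\sim\mu$, and $Q$ for the model without an object, in which all pixels have law $G_0$. On the first $n$ frames, the density of $P_\mu$ with respect to $Q$ is

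$$Z_n^\mu=\sum_{x_0,\dots,x_n}\mu(x_0)\prod_{t=1}^n p(x_{t-1},x_t)L_t(x_t).$$

We write $Z_n^x$ when $\mu=\delta_x$. Let $b_n$ be the supremum of $E_Q\min(Z^\mu_n,1)$ over all laws $\mu$ supported in a box of radius $\sqrt n$. The *detection time* $n_*$ is the least number in $[1,\infty]$ such that

$$b_n\le e^{1-n/n_*}\qquad\text{for all }n\ge1. \tag{2}$$

The algorithm, called MLS (multiscale local search), has positive integer parameters $n,\lambda,A,j_0$. Time is divided into *blocks* of $n$ frames. Level $j\ge0$ has search length $R_j$ and lasts $T_j$ blocks, where

$$R_j=32\lambda\,2^j,\qquad T_j=1\ \ (j\le j_0),\qquad T_j=A4^j\ \ (j>j_0).$$

**(a) Window filter $F(z,r)$.** Start at a block boundary from a law $\mu$ on $B(z,r)$, and run the recursion

$$q_t(y)=1\{y\in B(z,2r)\}\,L_t(y)\sum_xq_{t-1}(x)p(x,y).$$

Let $W^\mu$ be the total mass after one block. The filter $F(z,r)$ uses an initial law that maximizes the continuous concave function $\mu\mapsto E_Q\sqrt{W^\mu}$. This law depends on the model and not on the data. The resulting mass $W$ is called the *score*.

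**(b) Tracker.** The state is a centre $z$ and a level $j$. A *stage* is a level-$j$ search around $z$, as defined in (c) and (d).

- If the search returns a site $z'$, the new state is $(z',\max(j-1,0))$.
- If it returns nothing, the new state is $(z,j+1)$.

**(c) Search at a level $j\le j_0$.** For one block, run $F(u,\lambda)$ for every $u\in(z+\lambda\mathbb Z^2)\cap B(z,R_j)$. Return a point $u$ with the highest score if that score is at least 1. Otherwise return nothing.

**(d) Search at a level $j>j_0$.** For $T_j$ blocks, perform *trials* one after another.

- A trial draws $u$ uniformly from $B(z,2R_j)$ and starts a new copy of the tracker in the state $(u,0)$.
- The trial is *dropped* as soon as the level of the copy after its $i$-th stage exceeds $i/8$.
- The trial is *confirmed* if it completes $j$ stages without being dropped. The search then waits until its $T_j$ blocks are over and returns the last centre of the copy.

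If time runs out before a trial is confirmed, return nothing. The copies only use levels up to $j/8$, so the recursive definition is legitimate.

**(e) Output.** Run the tracker from $(0,0)$, and let $\xi_t$ be its current centre. At each block boundary $s$, start $F(\xi_s,R_0)$ and run it for two blocks. For $s+n\le t<s+2n$, let $\hat\pi_t$ be its normalized vector. For $t<n$, use the recursion in the window $B(0,2R_0)$ started from $\delta_0$. A zero vector is normalized arbitrarily.

At any time, at most one search of type (c) and two output filters are running. Hence MLS reads $O(4^{j_0}\lambda^2)$ pixels in *every* frame. For fixed $a$, the window recursions take a proportional number of arithmetic operations.

The design can be understood from an object that has been lost for $T$ blocks. It may be anywhere in an area of order $T$, which is also the order of the area that a fixed budget can inspect in that time. A false sighting must therefore be dismissed in bounded mean time. A true one must survive an arbitrarily long confirmation with probability bounded below, although it will be missed now and then along the way. This is why confirmation is left to a copy of the tracker itself.

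## 3. UNIFORM CONVERGENCE OF MLS

**Theorem 3.1.** *Let the motion be diffusive. Then $n_*<\infty$. Moreover, there is a constant $C$, depending only on $a$, with the following property. For every $\delta\in(0,1/2]$, the parameters can be chosen so that MLS has budget at most $Cn_*\log^2(1/\delta)$ and*

$$\sup_{t\ge0}E\|\hat\pi_t-\pi_t\|_1\le\delta,\qquad \sup_{t\ge0}E|\xi_t-X_t|^2\le Cn_*\log^2(1/\delta).$$

*In particular, $K_*\le Cn_*$.*

The proof uses four lemmas. For the simple random walk, the first is essentially due to Lacoin (2010). We adapt his quadratic statistic and the fractional moment argument of Comets and Vargas (2006).

**Lemma 3.2.** *A diffusive motion has $n_*<\infty$.*

*Proof.* In this proof, constants may depend on $a$, $G_0$ and $G_1$. Replace each pixel by the indicator of a set to which $G_0$ and $G_1$ give different probabilities. By Jensen's inequality this can only increase $b_n$. So we may assume that pixels are binary and that $L_t(x)$ takes two positive values. Let $\omega_{t,x}=Y_t(x)-E_QY_t(x)$. On the object, this variable has a mean $m\ne0$.

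*Step 1: one time interval.* Let $\mu$ be supported in $B(z,\sqrt n)$. Fix $\kappa>1$ with $2ae^{-(\kappa-1)^2/a}\le1/4$, and put $\Lambda=\{1,\dots,n\}\times B(z,\kappa\sqrt n)$. For $v=(s,x)$ and $w=(t,y)$ define

$$H(v,w)=\frac{1\{|x-y|\le\kappa\sqrt{|t-s|}\}}{|t-s|},$$

with $H(v,w)=0$ if $s=t$. Let $\Theta=\sum H(v,w)\omega_v\omega_w$, summed over unordered pairs in $\Lambda$. We have $\sum H^2\le Cn^2\log n$. Under $Q$, therefore, $\Theta$ has mean zero and variance at most $Cn^2\log n$.

Under $P_\mu$, condition on the path and centre the variables $\omega_v$. The quadratic part of $\Theta$ satisfies the same variance bound. The linear part has coefficients $mh_v$, where $h_v$ is the sum of $H(v,w)$ over the points $w\in\Lambda$ of the path. Since $h_v\le2(1+\log n)$ and $\sum_vh_v\le Cn^2$, its variance is also at most $Cn^2\log n$.

The conditional mean of $\Theta$ is $m^2$ times the sum of $H$ over pairs of path points in $\Lambda$. By (1), each pair of times $s<t$ contributes $1/(t-s)$ to this sum with probability at least $3/4$. Put $\sigma_n=\sum_{1\le s<t\le n}1/(t-s)\sim n\log n$. By Markov's inequality, the conditional mean is at least $m^2\sigma_n/2$ with probability at least $1/2$.

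Chebyshev's inequality now shows that $\{\Theta\ge m^2\sigma_n/4\}$ has probability at least $1/2-C/\log n$ under $P_\mu$, and at most $C/\log n$ under $Q$. Hence the relative entropy of $P_\mu$ with respect to $Q$ on $n$ frames tends to infinity, uniformly in $z$ and $\mu$.

*Step 2: many intervals.* Tile the lattice by boxes of radius $\lfloor\sqrt n\rfloor$, and let $c_i$ be the tile containing $X_{in}$. By (1), the increments of $c_i$, measured in tiles, have bounded second moments. So the entropy of $\mathbf c=(c_0,\dots,c_{k-1})$ is at most $C'k$, with $C'$ independent of $n$.

Let $Y^{(i)}$ denote frames $in+1,\dots,(i+1)n$. On $kn$ frames,

$$\begin{aligned}\mathrm{KL}(P_x\|Q)&\ge E\,\mathrm{KL}\big(P_x(\cdot\mid\mathbf c)\,\|\,Q\big)-C'k\\&\ge\sum_{i<k}E\,\mathrm{KL}\big(P_x(Y^{(i)}\in\cdot\mid c_i)\,\|\,Q\big)-C'k .\end{aligned}$$

The first inequality bounds a mutual information by an entropy. The second uses convexity and the product form of $Q$. By Step 1, we can fix $n$ so that the right side is at least $k$ for all $x$ and $k$.

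*Step 3: exponential decay.* Put $l=kn$. Let $Z^x_l(y)$ be the part of $Z_l^x$ coming from paths that end at $y$, and let $\zeta=\log Z_l^x(X_l)$. The posterior $Z_l^x(\cdot)/Z_l^x$ is carried by at most $(2al+1)^2$ sites. So for a fixed large $k$,

$$E_x\zeta\ge k-2\log(2al+1)\ge1,\qquad E_xe^{-\zeta}\le(2al+1)^2.$$

Also, $\zeta$ is bounded above. A second-order expansion gives $\theta\in(0,1/2)$ and $\varrho<1$ with $E_xe^{-\theta\zeta}\le\varrho$ for all $x$.

Keep only those paths in $Z^x_{il}$ that pass through $X_l,X_{2l},\dots,X_{il}$. The Markov property then gives

$$E_Q\min(Z^x_{il},1)\le E_Q(Z^x_{il})^{1-\theta}=E_x(Z_{il}^x)^{-\theta}\le\varrho^i .$$

The quantity $E_Q\min(Z_t^x,1)$ is nonincreasing in $t$. Moreover, $\min(Z_t^\mu,1)\le\sum_{x\in\operatorname{supp}\mu}\min(Z_t^x,1)$. So $b_t$ decays exponentially. Since $b_t\le1$, (2) holds with a finite $n_*$. □

For the rest of this section, constants depend only on $a$. Let $\gamma$ be the supremum of $E_Q\sqrt W$ over the filters $F(z,r)$ with $z\in\mathbb Z^2$ and $r\in\{\lambda,R_0\}$.

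**Lemma 3.3.** *If $\lambda\ge\sqrt n$, then $\gamma\le C\lambda\sqrt{b_n/n}$. For each of these filters, each $x\in B(z,r)$ and each $k>0$,*

$$Q(W\ge1)\le\gamma,\qquad P_x\big(W\le k,\ X_t\in B(z,2r)\text{ for all }t\le n\big)\le\gamma\sqrt k. \tag{3}$$

*Proof.* By the Cauchy–Schwarz inequality, $(E\sqrt Z)^2\le E\min(Z,1)\,E\max(Z,1)$. Thus $E_Q\sqrt{Z_n^\mu}\le\sqrt{2b_n}$ when $\mu$ is supported in a box of radius $\sqrt n$. A law on $B(z,r)$ is a mixture of at most $C\lambda^2/n$ such laws. Since $W^\mu\le Z_n^\mu$, subadditivity of the square root gives the bound on $\gamma$. The first part of (3) is Markov's inequality.

For the second part, put $W^x=W^{\delta_x}$. We may assume that $W^x$ is not identically zero, and then $W>0$ almost surely. By the choice of the initial law,

$$\theta^{-1}\Big(\sqrt{(1-\theta)W+\theta W^x}-\sqrt W\Big)$$

has nonpositive $Q$-expectation for $0<\theta\le1$. As $\theta\downarrow0$, it increases to $(W^x-W)/(2\sqrt W)$. Hence $E_Q[W^x/\sqrt W]\le E_Q\sqrt W\le\gamma$. The probability in (3) equals $E_Q[W^x;W\le k]$, which is at most $\gamma\sqrt k$. □

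We shall fix a small constant $\eta$, then $A$, then $j_0$, all depending only on $a$. After that we choose $\varepsilon\in(0,\eta]$, and finally $n$ and $\lambda$ such that

$$a\,e^{-\lambda^2/(4aAn)}\le\varepsilon/4,\qquad\big((2^{j_0+6}+1)^2+1\big)\gamma\le\varepsilon/2. \tag{4}$$

The first condition implies $\lambda^2\ge aAn$, and hence $anT_j\le R_j^2$ for all $j$.

Put

$$\tau_j=jA4^{j/8},\qquad\rho_j=3j2^{j/8}R_0 .$$

We require $j_0$ to be so large that $\rho_j\le R_j/32$ for $j>j_0$. Induction on $j$ then gives two deterministic facts. A trial at level $j$ lasts at most $\tau_j$ blocks, and its centre travels a total distance of at most $\rho_j$. A stage of level $j$ moves the centre by at most $3R_j$.

For a stage of level $j$, let $D$ be the initial distance between the centre and the object. Let $\Delta$ be the largest displacement of the object from its initial position during the stage. Call the stage *correct* if

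- (i) $\Delta\le R_j/8$;
- (ii) any site returned is within $R_j/8$ of the final position of the object;
- (iii) a site is returned if $D\le R_j$.

Call level $j$ *sound* if a stage of that level is incorrect with probability at most $\eta$, whatever the centre and the initial position of the object. By the strong Markov property, the same bound then holds conditionally on the past whenever such a stage begins. The past includes the path of the object up to that time.

**The levels $j\le j_0$ are sound, even with $\varepsilon$ in place of $\eta$.** Indeed, $P(\Delta\ge\lambda)\le\varepsilon/4$. If $\Delta<\lambda$, the window of a grid point more than $4\lambda=R_0/8$ from the final position contains only clutter. Given the path, each such window has score at least 1 with probability at most $\gamma$, and there are at most $(2^{j_0+6}+1)^2$ windows. If $D\le R_j$, some grid point is within $\lambda$ of the initial position. By (3), the probability that $\Delta<\lambda$ and its score is below 1 is at most $\gamma$. The claim follows from (4).

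To a state with level $j$ and distance $D$ we attach

$$V=2^{5j}\max(1,4D/R_j)^{15},\qquad U=V\,1\{V>1\}.$$

Thus $U=0$ exactly when $j=0$ and $D\le R_0/4$. Primes will denote values after a stage.

**Lemma 3.4.** *There is a constant $C_1$, depending only on $a$, such that if $\eta\le(32C_1)^{-2}$, then every stage of a sound level $j$ satisfies*

$$E[U'\mid\text{past}]\le U/16+C_1\sqrt\varepsilon\,1\{j=0\}. \tag{5}$$

*Proof.* Suppose first that the stage is correct and returns a site. Then $D'\le R_j/8$. This gives $U'=0$ if $j=0$, and $V'=2^{5(j-1)}\le U/32$ if $j\ge1$.

If the stage is correct and returns nothing, then $D>R_j$ and $D'\le9D/8$. Hence $V'\le32(9/16)^{15}V\le U/32$. So $U'\le U/32$ after every correct stage.

In all cases $D'\le D+3R_j+\Delta$, and therefore $V'\le CV(1+\Delta/R_j)^{15}$. By (1) and $anT_j\le R_j^2$, we have $P(\Delta\ge yR_j)\le ae^{-y^2}$. The Cauchy–Schwarz inequality now gives

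$$E[V';\text{incorrect}\mid\text{past}]\le C_1V\,P(\text{incorrect}\mid\text{past})^{1/2},$$

where $C_1$ does not depend on $\eta$, $A$ or $j_0$. If $V>1$, this is at most $C_1\sqrt\eta\,U\le U/32$. If $V=1$, then $j=0$ and it is at most $C_1\sqrt\varepsilon$. □

We now fix $\eta=\min\{16^{-3},(32C_1)^{-2}\}$ and $A=\lceil2400/\eta\rceil$.

**Lemma 3.5.** *If $j_0$ is large enough, depending only on $a$, then every level is sound.*

*Proof.* Let $j>j_0$ and assume that all lower levels are sound. For the analysis, let the sequence of trials continue indefinitely, without a time limit. The actual search uses an initial part of this sequence.

Let $\mathcal S$ be the event that $\Delta\le R_j/64$ over the $T_j$ blocks of the stage. By (1) and (4), $P(\mathcal S^c)\le\eta/4$. On $\mathcal S$, condition (i) holds.

Say that a trial is *deceived at $i$* if it runs at least $i$ stages and at least $i/3$ of the first $i$ are incorrect. Given the past at the start of the trial, this has probability at most $2^i\eta^{i/3}\le8^{-i}$.

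Say that a trial *sees the object* if one of its stages is correct and returns a site. At the end of that stage, the object is within $2\rho_j$ of every centre of the trial, including the first and the last.

A trial that is not dropped during its first $i$ stages has level at most $i/8$ after them. So at least $7i/16$ of these stages returned a site. Such a trial is therefore deceived at $i$ or sees the object.

*False confirmations.* At most $T_j$ trials begin within the stage. The probability that one of them is deceived at $j$ is at most $T_j8^{-j}=A2^{-j}$, which is at most $\eta/4$ for large $j_0$. Otherwise, a trial confirmed within the stage has seen the object. On $\mathcal S$, the site returned is then within $2\rho_j+R_j/32\le R_j/8$ of the final position. This is (ii).

*The mean duration of a trial.* The duration, in blocks, is at most

$$1+\sum_{i\ge1}T_{\lfloor i/8\rfloor}1\{\text{deceived at }i\}+\tau_j1\{\text{sees the object}\}.$$

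The conditional mean of the sum is at most $\sum_{i\ge1}8^{-i}+A\sum_{i>8j_0}4^{i/8}8^{-i}$, which is at most 1 for large $j_0$.

Let $\tilde\Delta$ be the largest displacement of the object in the $\tau_j$ blocks after the trial begins. To see the object, the trial must draw $u$ within $2\rho_j+\tilde\Delta$ of the position of the object at its start. The point $u$ is independent of the path. By (1), the conditional probability of this event is at most

$$\frac{E(4\rho_j+2\tilde\Delta+1)^2}{(4R_j)^2}\le C\,\frac{\rho_j^2+n\tau_j}{R_j^2}\le Cj^24^{-7j/8}.$$

Multiplying by $\tau_j$ gives $CAj^34^{-3j/4}$, which is at most 1 for large $j_0$. So every trial has conditional mean duration at most 3.

*True confirmations.* Suppose that a trial begins with the object in $B(z,3R_j/2)$. With probability at least $(R_0/2)^2/(5R_j)^2=4^{-j}/100$, the point $u$ is within $R_0/4$ of the object. Condition on this event, so that the copy starts with $U=0$.

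Let $U_i$ be the value of $U$ after the $i$-th stage of the copy, or 0 if that stage is not run. By (5), $EU_i\le2C_1\sqrt\varepsilon$ for all $i$. If the trial is dropped after stage $i$, then $U_i\ge2^{5i/8}$. So it is dropped with probability at most

$$2C_1\sqrt\varepsilon\sum_{i\ge1}2^{-5i/8}\le4C_1\sqrt\varepsilon\le1/2 .$$

Call a trial *terminal* if it is confirmed or begins with the object outside $B(z,3R_j/2)$. We have shown that every trial is terminal with conditional probability at least $4^{-j}/200$. The mean time until the end of the first terminal trial is therefore at most $600\cdot4^j$ blocks. This time exceeds $T_j$ with probability at most $600/A\le\eta/4$.

If $D\le R_j$ and $\mathcal S$ holds, the object stays in $B(z,3R_j/2)$ throughout the stage. A terminal trial that ends within the stage is then confirmed. This is (iii). The three exceptional events have total probability at most $3\eta/4$. □

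*Proof of Theorem 3.1.* By Lemma 3.5, (5) holds for all stages of the main tracker.

*The tracking error.* Put

$$m(k,j)=E[U;\text{ a stage of level }j\text{ begins at time }kn],$$

which is zero for $k\le0$. A stage of level $j$ can only follow a stage of one of two levels $j'$, begun $T_{j'}$ blocks earlier. By (5),

$$m(k,j)\le\frac1{16}\sum_{j'}m(k-T_{j'},j')+C_1\sqrt\varepsilon .$$

By induction on $k$, $m(k,j)\le2C_1\sqrt\varepsilon$ for all $k$ and $j$.

If the stage in progress at time $t$ has level $j$, it began at one of at most $T_j$ block boundaries. Also, $U>0$ implies $U\ge2^{5j}$. So this stage began with $U>0$ with probability at most $2C_1\sqrt\varepsilon\sum_jT_j2^{-5j}$. A stage that begins with $U=0$ lasts one block. Hence, at every block boundary $s$,

$$P(|\xi_s-X_s|>R_0)\le C\sqrt\varepsilon. \tag{6}$$

During a stage, $|\xi_t-X_t|\le D+\Delta$, and $E[(D+\Delta)^2\mid\text{past}]\le CR_j^22^{-5j}V$. Separating the cases $U=0$ and $U>0$, we get

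$$E|\xi_t-X_t|^2\le CR_0^2+C\sqrt\varepsilon\sum_jT_jR_j^22^{-5j}\le C\lambda^2. \tag{7}$$

*The filtering error after one block.* Fix a block boundary $s$, and put $z=\xi_s$ and $t_1=s+n$. Let $\mathcal G_t$ be generated by the seed and the complete frames up to time $t$. Let $\mathcal E$ be the event that $X_s\in B(z,R_0)$ and the object stays in $B(z,2R_0)$ until $t_1$. By (1), (4) and (6), $P(\mathcal E^c)\le C\sqrt\varepsilon$. The same bound holds with $s+2n$ in place of $t_1$.

Given $\mathcal G_{t_1}$, consider the laws on paths $(x_s,\dots,x_{t_1})$ in $B(z,2R_0)$ with weights proportional to

$$\mu(x_s)\prod_{t=s+1}^{t_1}p(x_{t-1},x_t)L_t(x_t).$$

If $\mu$ is the restriction of $\pi_s$ to $B(z,R_0)$, this is the law of the true path given $\mathcal G_{t_1}$ and $\mathcal E$. If $\mu$ is the initial law of $F(z,R_0)$, the endpoint has law $\hat\pi_{t_1}$.

Both laws describe time-inhomogeneous Markov chains, and their transition probabilities do not depend on $\mu$. Run the two chains independently until they meet, and together afterwards. This coupling gives

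$$E\|\hat\pi_{t_1}-\pi_{t_1}\|_1\le2P(\mathcal E^c)+2E[1_{\mathcal E}\,W^\circ/W].$$

Here $W$ is the score of $F(z,R_0)$, and $W^\circ$ is the part of it coming from paths that avoid the true path at times $s+1,\dots,t_1$.

Given $\mathcal G_s$ and the true path, $W^\circ$ involves only clutter pixels, so $EW^\circ\le1$. By (3) with $k=1/\varepsilon$, and since $\gamma\le\varepsilon$,

$$E[1_{\mathcal E}\,W^\circ/W]\le P(\mathcal E,\ W\le1/\varepsilon)+\varepsilon\le\sqrt\varepsilon+\varepsilon .$$

Thus $E\|\hat\pi_{t_1}-\pi_{t_1}\|_1\le C\sqrt\varepsilon$.

*The filtering error at other times.* Let $t_1<t<t_1+n$ and condition on $\mathcal G_{t_1}$. Let $f$ be the unnormalized filter at time $t$ started from $\pi_{t_1}$. Let $\hat f$ be the result of the window recursion started from $\hat\pi_{t_1}$. The new frames have density $\|f\|_1$ with respect to $Q$, and

$$\|f\|_1\,\|\pi_t-\hat\pi_t\|_1\le2\|f-\hat f\|_1 .$$

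Both recursions are linear and $E_QL_t(x)=1$. So $E_Q\|f-\hat f\|_1$ is at most $\|\pi_{t_1}-\hat\pi_{t_1}\|_1$ plus the conditional probability that the object is outside the window at some time in $(t_1,t]$. The same argument applies to $t<n$, with $t_1=0$ and $\hat\pi_0=\pi_0$. We conclude that

$$\sup_tE\|\hat\pi_t-\pi_t\|_1\le C_2\sqrt\varepsilon .$$

*The parameters.* Take $\varepsilon=\min\{\eta,(\delta/C_2)^2\}$ and $\ell=\log(1/\delta)$, and put

$$n=\lceil C_4n_*\ell\rceil,\qquad\lambda=\lceil C_3\sqrt{n\ell}\,\rceil .$$

The first condition in (4) holds if $C_3$ is large. By Lemma 3.3 and (2), $\gamma\le CC_3\sqrt\ell\,e^{-C_4\ell/2}$, so the second holds if $C_4$ is then taken large. The budget and the bound (7) are both $O(\lambda^2)=O(n_*\ell^2)$. □

## 4. A LOWER BOUND FOR ALL TRACKERS

A tracker can direct its attention to wherever the evidence looks promising, and it has unlimited time. The next theorem shows that neither helps when the budget is too small.

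**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $X$ be the simple random walk on $\mathbb Z^2$ and let $\chi\le1$. Consider any tracker with budget*

$$K\le c\,\chi^2e^{\pi/\chi^2}.$$

*Then every event $\mathcal E$ determined by its seed and by all the values it ever reads satisfies*

$$P(\mathcal E)\le\chi^{-1}\sqrt{2Q(\mathcal E)}. \tag{8}$$

*Moreover, for every $\theta>0$,*

$$\limsup_{t\to\infty}P\big(|\xi_t-X_t|\le\theta\sqrt t\,\big)\le C\theta/\chi. \tag{9}$$

*In particular, the tracker does not keep track.*

*Proof.* We construct a quadratic form in the unnormalized posterior whose mean decreases under $Q$, whichever pixels are read.

*The posterior of the tracker.* We may assume that no pixel is read twice. Let $J_t$ be the set of sites read in frame $t$, and let $\mathsf P$ be the transition operator of the walk. Define $q_0=\delta_0$ and

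$$r_t=\mathsf Pq_{t-1},\qquad q_t(x)=\begin{cases}r_t(x)L_t(x),&x\in J_t,\\ r_t(x),&x\notin J_t.\end{cases}$$

For a fixed path, the seed and the values read have a density with respect to $Q$, namely the product of the $L_s(x)$ over the pixels read on that path. Averaging over paths gives

$$P(\mathcal E,\ X_t=x)=E_Q[q_t(x);\mathcal E] \tag{10}$$

for every event $\mathcal E$ known to the tracker at time $t$. All expectations below are under $Q$.

Reading the site $x$ adds $r_t(x)(L_t(x)-1)\delta_x$ to the current vector. Given everything read before, $L_t(x)-1$ has mean zero and variance $\chi^2$. Put

$$v_0=1,\qquad v_t=\chi^2E\sum_{x\in J_t}r_t(x)^2\quad(t\ge1).$$

Then every translation-invariant quadratic form $\Gamma$ on finitely supported vectors satisfies

$$E\,\Gamma(q_t)=E\,\Gamma(r_t)+v_t\,\Gamma(\delta_0). \tag{11}$$

*Two quadratic forms.* Integrals are over the torus $[-\pi,\pi)^2$ with normalized measure, and $\hat q$ is the Fourier transform of $q$. The operator $\mathsf P$ has multiplier $\phi(k)=(\cos k_1+\cos k_2)/2$. Let $m=K/\chi^2\ge1$, and define

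$$w=\min\Big(1,\sqrt{m(1-\phi^2)}\Big),\qquad\mathcal D(q)=\int w|\hat q|^2,\qquad\Psi(q)=\int\frac{w}{1-\phi^2}|\hat q|^2 .$$

Then $\Psi(\mathsf Pq)=\Psi(q)-\mathcal D(q)$.

The function $1-\phi^2$ vanishes only at $(0,0)$ and $(\pi,\pi)$. At Euclidean distance $y$ from either point, it equals $y^2/2+O(y^4)$. So the set $\{1-\phi^2\le u\}$ has measure $u/\pi+O(u^2)$ for $0\le u\le1$. Integrating by parts in $u$, we obtain

$$h:=\Psi(\delta_0)\le\frac{\log m}{\pi}+C,\qquad\int\Big(\frac1w-1\Big)\le\frac Cm. \tag{12}$$

*An inequality for small sets.* Let $J$ be any set of at most $K$ sites, and let $g=q1_J$. Since $|\hat g|^2\le\|g\|_1^2\le K\|g\|_2^2$, (12) gives

$$\int\frac{|\hat g|^2}{w}\le\Big(1+\frac{CK}m\Big)\|g\|_2^2=(1+C\chi^2)\|g\|_2^2 .$$

By the Cauchy–Schwarz inequality, $\|g\|_2^4=\langle q,g\rangle^2\le\mathcal D(q)\int|\hat g|^2/w$. Therefore

$$\sum_{x\in J}q(x)^2\le(1+C\chi^2)\,\mathcal D(q). \tag{13}$$

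This holds for all such sets $J$ at once, so it applies to the adaptively chosen set $J_t$. Hence $E\,\mathcal D(r_t)\ge(\chi^{-2}-C)v_t$.

*Summability.* By (11), $E\,\mathcal D(q_t)\ge E\,\mathcal D(r_t)$. Applying (11) also to $\Psi$, we get

$$E\,\Psi(r_{t+1})=E\,\Psi(q_t)-E\,\mathcal D(q_t)\le E\,\Psi(r_t)-(\chi^{-2}-C-h)\,v_t .$$

By assumption $m\le ce^{\pi/\chi^2}$, so (12) gives $h\le\chi^{-2}+(\log c)/\pi+C$. If the absolute constant $c$ is small enough, the bracket is at least 1. Summing over $t$ gives $\sum_{t\ge1}v_t\le\Psi(r_1)\le h\le\chi^{-2}$. Thus

$$\sum_{t\ge0}v_t\le2\chi^{-2}. \tag{14}$$

By (10), $M_t=\sum_xq_t(x)$ is the likelihood ratio of the information of the tracker at time $t$. Applying (11) to the square of the total mass gives $EM_t^2=\sum_{s\le t}v_s\le2\chi^{-2}$. So the martingale $M_t$ converges in $L^2$, and its limit is the likelihood ratio over the infinite horizon. The Cauchy–Schwarz inequality gives (8).

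*The error.* For an integer $R\ge1$, put

$$\Gamma_R(q)=(2R+1)^{-2}\sum_y\Big(\sum_{x\in B(y,2R)}q(x)\Big)^2 .$$

For $q\ge0$, the squared mass of any box of radius $R$ is at most $\Gamma_R(q)$. The standard bound $\sup_x\mathsf P^k\delta_0(x)\le C/(k+1)$ gives $\Gamma_R(\mathsf P^k\delta_0)\le C\min\{1,R^2/(k+1)\}$.

Use (10), and then apply (11) at each time $s\le t$ to the form $\Gamma_R(\mathsf P^{t-s}\,\cdot\,)$. This gives

$$P(|\xi_t-X_t|\le R)^2\le E\,\Gamma_R(q_t)\le C\sum_{s=0}^tv_s\min\Big(1,\frac{R^2}{t-s+1}\Big).$$

Take $R=\lceil\theta\sqrt t\,\rceil$. By (14) and dominated convergence, the upper limit of the right side is at most $2C\theta^2/\chi^2$. This proves (9). □

The theorem covers particle filters. N-IPS with $N$ particles has budget $N$. LS-N-IPS with $N$ particles, each searching a box of radius $\lambda$, has budget $N(2\lambda+1)^2$. In the setting of the theorem, these numbers must exceed $c\chi^2e^{\pi/\chi^2}$ for the filter to keep track. No choice of proposal, weights or resampling scheme lowers the required number of likelihood evaluations below this value.

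## 5. RESULTS FOR FAINT OBJECTS

Let $G_0$ be a law on $\mathbb R$ with mean zero and variance one, whose moment generating function is finite on $(-2,2)$. For $0<\beta<1$, let $G_1(dy)$ be proportional to $e^{\beta y}G_0(dy)$. After standardization, this includes Gaussian noise, Poisson photon counts and binary clutter.

**Theorem 5.1.** *For the simple random walk and these pixel laws, whenever $\chi\le1$,*

$$c\,\chi^2e^{\pi/\chi^2}\le K_*\le C\,e^{\pi/\chi^2}.$$

*Here $c$ is absolute and $C$ depends only on $G_0$. Moreover, for $0<\delta\le1/2$, MLS achieves $\sup_tE\|\hat\pi_t-\pi_t\|_1\le\delta$ with budget at most $Ce^{\pi/\chi^2}\log^2(1/\delta)$.*

*Proof.* The lower bound is Theorem 4.1. For the rest we use Theorem 2.2 of Berger, Caravenna and Turchi (2025), whose polymer partition function is our $Z_n^\mu$ under $Q$. Put

$$\vartheta=\pi\sum_{k=1}^nP(X_{2k}=0)-\frac{\pi}{\chi^2}=\log n-\frac\pi{\chi^2}+O(1).$$

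Their theorem gives a constant $c_2>0$, independent of $n$ and of $\beta\in(0,1)$, such that

$$E_Q\min(Z_n^\mu,1)\le c_2^{-1}\exp(-c_2e^{\vartheta}).$$

The bound is uniform over a class of laws $\mu$ that includes all laws on $B(0,\sqrt n)$ once $\vartheta$ exceeds a constant.

By translation invariance, $b_n\le C\exp(-c'ne^{-\pi/\chi^2})$ for $n\ge Ce^{\pi/\chi^2}$. Since always $b_n\le1$, this gives $n_*\le Ce^{\pi/\chi^2}$. Theorem 3.1 completes the proof. □

For example, let the object add $\beta$ to its pixel in unit Gaussian noise. Then $\chi^2=e^{\beta^2}-1$, and for small $\beta$

$$c\,\beta^2e^{\pi/\beta^2}\le K_*\le C\,e^{\pi/\beta^2}.$$

Below the lower value, the error is at least of the order it would have without any images. Multiplying that budget by $O(\beta^{-2}\log^2(1/\delta))$ is enough to reproduce the optimal filter to within $\delta$ at all times.

## 6. RELATED WORK

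Local search inside a particle filter comes from Torma and Szepesvári (2001), and was developed under the name of nudging by Akyildiz and Míguez (2020). Their convergence theorems bound the error that the search introduces. Time-uniform estimates for particle filters go back to Del Moral (1998), and have recently been obtained for non-compact models by Del Moral and Gerber (2026). These results concern particular algorithms and do not determine the least possible number of likelihood evaluations.

Our observation model is the planted directed polymer of Kim and Lamacraft (2024). McCulloch and Nahum (2026) study it in two and three dimensions, and Gerbino et al. (2026) in one. These works analyse Bayesian inference from the images by methods of statistical physics. Detection of a path from a fully observed noisy field was studied by Arias-Castro et al. (2008).

The scale $e^{\pi/\chi^2}$ was identified, as the inverse free energy of the polymer, by Berger and Lacoin (2017), following Lacoin (2010). Berger, Caravenna and Turchi (2025) sharpened it to the form used in Section 5. What is added here is its role as a threshold for the number of pixels read per frame. Second moment bounds for the polymer use every site and stay bounded only up to a finite time. The bound (14) holds for all time and for every adaptive choice of $K$ sites per frame.

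Policies for tracking under a sensing budget have been proposed by Newstadt, Wei and Hero (2014) and by Satsangi et al. (2020), among others. We know of no earlier counterpart of Theorem 4.1. Nor do we know of an earlier time-uniform approximation of this filter with a fixed number of pixels read in every frame.

Several tools are classical. The initial law of the window filter is a least favourable prior in the spirit of Wald (1950). Pairs of conditional paths are a standard device in filter stability; see Douc et al. (2009). Inequality (13) is an uncertainty principle of the kind studied by Donoho and Stark (1989).

## 7. CONCLUSIONS

For a diffusive point object in independent planar clutter, a fixed amount of local image reading per frame suffices to approximate the optimal filter forever. No lower bound on the transition probabilities is needed, and the budget does not depend on the size of the scene. For a faint simple random walk with the pixel laws of Section 5, the least budget satisfies $\log K_*=\pi/\chi^2+O(\log(1/\chi))$, and local search attains this order.

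The factor $\chi^2$ between the two bounds remains open. The upper bound is proved for MLS, which pools evidence over many frames and adapts its search length; we do not claim it for LS-N-IPS with a fixed search length. The constants have not been optimized, and the cost of computing the data-independent initial laws is not counted. Extended objects, hidden velocities and correlated clutter are natural next cases.
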